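# A short proof that optimal risk-sharing is comonotone

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded nonnegative risk, defined on a nonatomic probability space, is shared in nonnegative parts among finitely many agents whose utilities are strictly concave, law invariant and satisfy the Fatou property. We give a short proof of the theorem of Carlier and Lachapelle that the optimal allocation exists, is unique and is comonotone. The proof rests on one explicit transfer, built from two independent copies of an optimal allocation, and does not require monotone utilities. For smooth strictly concave integral criteria, we also record the optimality conditions and the convergence of their algorithm, after correcting an index set.

**Keywords:** risk-sharing, comonotonicity, sup-convolution, law invariance, exchangeability.

## 1 Introduction

Since Borch [4], it has been known that risk-averse expected utility maximizers share a risk efficiently by taking nondecreasing functions of the total. This was later extended to law invariant preferences (see Jouini, Schachermayer and Touzi [13], Filipović and Svindland [10], Liebrich and Svindland [16]). The version considered here is Theorem 2.8 of Carlier and Lachapelle [6], on which their variational and numerical analysis is based. They prove it for two agents by rearrangement and approximation. They then show that their class of utilities is stable under sup-convolution and argue by induction.

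The other standard route combines three results. The first is the comonotone dominance principle of Landsberger and Meilijson [15]: every allocation is dominated in the concave order by a comonotone one. It has been proved by repeated transfers and a limiting argument (Ludkovski and Rüschendorf [17]), by convex duality (Carlier, Dana and Galichon [5]) and by an explicit algorithm (Denuit, Dhaene, Ghossoub and Robert [9]). It remains the starting point of recent work such as [3]. The second is Dana's theorem [7] that concave, law invariant, suitably semicontinuous utilities respect the concave order. The third is Ascoli's theorem.

The proof below invokes none of these three results, and involves no duality, iteration or induction. We prescribe only the *law* of the total, so that a maximizer exists by compactness. We then take two independent copies of this maximizer. Wherever the shares of two agents move in opposite directions from one copy to the other, both agents go part of the way towards the second copy, by amounts that cancel. By symmetry neither agent loses, so strict concavity forces the transfer to vanish. Its vanishing is exactly the definition of comonotonicity.

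Several ingredients have antecedents. A transfer between two agents and two states is the basic move of [15]. Passing to joint laws is done in [5]. Comparing pairs of points in the support of an optimal law is familiar from optimal transport (see [12], and [1] for nonlinear costs). What we have not found elsewhere is the use of an independent copy to perform the transfers for all pairs of states at once. This is what removes both the iteration and the duality.

Section 2 contains the whole proof, with a lemma in paragraph 2.1 and the theorem in paragraph 2.2. The short sections 3 and 4 are independent of it. They treat the two remaining theorems of [6] by classical arguments.

## 2 Comonotonicity of optimal risk-sharing

Let $(\Omega,\mathcal F,\mathbb P)$ be a nonatomic probability space, $U$ a random variable on it that is uniform on $(0,1)$, and $L^\infty_+$ the cone of bounded nonnegative random variables. We write $X\sim Y$ when two random vectors have the same law. Denote by $\mathcal C_0$ the class of functions $V:L^\infty_+\to\mathbb R$ that:

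- are concave,
- are law invariant, i.e. $V(Z)=V(Z')$ if $Z\sim Z'$,
- have the Fatou property, i.e. $V(Z)\ge\limsup_k V(Z^k)$ if $(Z^k)$ is bounded in $L^\infty_+$ and converges a.s. to $Z$.

The class $\mathcal C$ of [6] consists of the monotone and strictly concave elements of $\mathcal C_0$. Given $X_0\in L^\infty_+$ and utilities $V_1,\dots,V_{d+1}$, the risk-sharing problem is

$$
\sup\Big\{\sum_{i=1}^{d+1}V_i(X_i)\ :\ X_i\in L^\infty_+,\ \sum_{i=1}^{d+1}X_i=X_0\Big\}. \tag{2.1}
$$

We set $a:=\operatorname{ess\,inf}X_0$ and $b:=\operatorname{ess\,sup}X_0$.

### 2.1 Preliminaries

We use two textbook facts (see [14, Lemma 3.22] and [2, Sections 25 and 29]). Here $F_Z^{-1}$ is the quantile function of $Z$, so that $F_Z^{-1}(U)\sim Z$.

**(A)** Every Borel probability measure on a Euclidean space is the law of a function of $U$, hence of a random vector on $\Omega$.

**(B)** A uniformly bounded sequence of random vectors has a subsequence that converges in law. If real random variables $Z^k$ converge in law to $Z$, then $F_{Z^k}^{-1}(U)\to F_Z^{-1}(U)$ a.s.

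The next lemma is a special case of Dana's theorem [7]. In this case the required convex combination can simply be written down.

**Lemma 2.1.** *Let $V\in\mathcal C_0$, let $Z,Z'\in L^\infty_+$, and let $\lambda$ be a $[0,1]$-valued random variable such that $(Z,Z',\lambda)\sim(Z',Z,\lambda)$. Then*

$$
V\big(Z+\lambda(Z'-Z)\big)\ge V(Z).
$$

*Proof.* Let $Z_s$ be equal to $Z'$ on $\{\lambda\ge s\}$ and to $Z$ elsewhere. Since $(Z',\lambda)\sim(Z,\lambda)$, we have $Z_s\sim Z$. By concavity and law invariance, the average

$$
\frac1m\sum_{k=1}^m Z_{k/m}=Z+\frac{\lfloor m\lambda\rfloor}{m}\,(Z'-Z)
$$

has utility at least $V(Z)$. Let $m\to\infty$ and apply the Fatou property. □

### 2.2 Existence, uniqueness and comonotonicity

**Theorem 2.2.** *Let $X_0\in L^\infty_+$ and let $V_1,\dots,V_{d+1}\in\mathcal C_0$ be strictly concave. Then (2.1) has a unique solution $\overline X$, and this solution is comonotone: there are nondecreasing functions $\overline x_i:[a,b]\to\mathbb R_+$ such that $\sum_i\overline x_i(t)=t$ for all $t\in[a,b]$ and*

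$$
\overline X=(\overline x_1(X_0),\dots,\overline x_{d+1}(X_0)).
$$

*Proof.* Write $S(x):=\sum_i x_i$ and $\Phi(X):=\sum_iV_i(X_i)$. We maximize $\Phi$ over

$$
\mathcal R:=\{X\in(L^\infty_+)^{d+1}\ :\ S(X)\sim X_0\}.
$$

This set contains every allocation admissible in (2.1), and its elements take values in $[0,M]^{d+1}$, where $M:=b+1$. Note that

$$
\text{two maximizers } X,Y \text{ with } S(X)=S(Y) \text{ a.s. are equal a.s.} \tag{2.2}
$$

Indeed, their midpoint lies in $\mathcal R$ and would otherwise be strictly better.

**Step 1: a maximizer exists.** By (A) and (B), some maximizing sequence $(X^k)$ converges in law to a random vector $X$ on $\Omega$. Since $S$ is continuous and the cube is closed, $X\in\mathcal R$. The Fatou property applied to $F^{-1}_{X_i^k}(U)$, together with law invariance, gives $V_i(X_i)\ge\limsup_kV_i(X^k_i)$ for each $i$. So $X$ is a maximizer, and so is every random vector with the same law $\gamma$.

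**Step 2: the transfer.** By (A), we may take $X$ and $X'$ independent on $\Omega$, both with law $\gamma$. Fix $i\ne j$ and set $D:=X'-X$ and $E:=\{D_iD_j<0\}$. Define $Y$ by

$$
Y_i:=X_i+\frac{\mathbf 1_E|D_j|}{M}\,D_i,\qquad
Y_j:=X_j+\frac{\mathbf 1_E|D_i|}{M}\,D_j,\qquad
Y_l:=X_l\quad(l\ne i,j).
$$

On $E$ the two added terms are nonzero and opposite, so $S(Y)=S(X)$. The weights $\mathbf 1_E|D_j|/M$ and $\mathbf 1_E|D_i|/M$ lie in $[0,1]$, so $Y$ is nonnegative and belongs to $\mathcal R$. These weights are unchanged when $X$ and $X'$ are swapped, and $(X,X')\sim(X',X)$. Lemma 2.1 therefore gives $\Phi(Y)\ge\Phi(X)$. By (2.2), $Y=X$ a.s., that is, $\mathbb P(E)=0$.

**Step 3: back to $X_0$.** Let $\Gamma$ be the compact support of $\gamma$. By Step 2, each open set $\{(x,x'):(x_i'-x_i)(x_j'-x_j)<0\}$ is $\gamma\otimes\gamma$-null, so it does not meet $\Gamma\times\Gamma$. Any two points $x,x'$ of $\Gamma$ are thus comparable coordinatewise, and $S(x)\le S(x')$ implies $x\le x'$.

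Hence $S$ is injective on $\Gamma$, and its inverse $\overline x$ has nonnegative nondecreasing components that sum to the identity. Its domain $S(\Gamma)$ is the support of the law of $X_0$, a compact set with extremities $a$ and $b$. Affine interpolation across the gaps extends $\overline x$ to $[a,b]$ with the same properties.

Since $X=\overline x(S(X))$ a.s. and $S(X)\sim X_0$, the vector $\overline X:=\overline x(X_0)$ has law $\gamma$. It therefore maximizes $\Phi$ over $\mathcal R$. Its components sum to $X_0$, so it solves (2.1). Any other solution of (2.1) is then a maximizer over $\mathcal R$ with the same sum, and equals $\overline X$ by (2.2). □

Theorem 2.2 contains [6, Theorem 2.8], and shows that the monotonicity assumed there is unnecessary. Step 3 is the usual description of comonotone vectors (see Denneberg [8, Proposition 4.5]).

*Remark 2.3.* If the $V_i\in\mathcal C_0$ are not strictly concave, a comonotone solution still exists, as announced for monotone utilities in [6, Remark 2.10]. Step 1 shows that the set of maximizers over $\mathcal R$ is nonempty and closed under convergence in law. By (B), we may choose in it an $X$ that minimizes $Q(X):=\sum_i\mathbb E(X_i^2)$. In Step 2, $Y$ is again a maximizer, and Lemma 2.1 applied to $Z\mapsto-\mathbb E(Z^2)$ gives $Q(Y)\le Q(X)$. If $Y\neq X$, their midpoint is a maximizer with a smaller value of $Q$, which is impossible. The construction of $\overline X$ in Step 3 is unchanged.

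*Remark 2.4.* The argument also proves the comonotone dominance principle in this setting. Given an allocation $Z$ admissible in (2.1), consider the $X\in\mathcal R$ such that $\mathbb E(u(X_i))\ge\mathbb E(u(Z_i))$ for all $i$ and all concave $u:\mathbb R\to\mathbb R$. This set contains $Z$ and is closed under convergence in law. It is stable under midpoints of vectors with the same sum and, by Lemma 2.1, under the transfer of Step 2. Maximizing $-Q$ over it, the three steps produce a comonotone allocation of $X_0$ that dominates $Z$. Selecting the allocation by a strictly convex cost is an idea of [5].

## 3 Optimality conditions

Assume $a<b$. To a map $x:[a,b]\to\mathbb R^d$ we attach the last agent's share $x_{d+1}(t):=t-\sum_{i\le d}x_i(t)$. Let $\mathcal A$ be the set of $x$ such that $x_1,\dots,x_{d+1}$ are all nonnegative and nondecreasing, hence 1-Lipschitz. This set is convex and compact for the uniform norm. For rank-linear utilities, Theorem 2.2 leads in [6] to the problem

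$$
\sup_{x\in\mathcal A}J(x),\qquad J(x):=\int_a^bF(t,x(t))\,dt. \tag{3.1}
$$

As in [6], we assume that $F$ is continuous on $[a,b]\times\mathbb R^d$, strictly concave and differentiable in $x$, and that $\nabla_xF$ is continuous. Then $J$ is continuous and strictly concave, so (3.1) has a unique solution $\overline x$. For $x\in\mathcal A$, define

$$
p_i(t):=-\int_t^b\partial_{x_i}F(s,x(s))\,ds\quad(i\le d),\qquad p_{d+1}:=0,
$$

$$
m(t):=\min_{i\le d+1}p_i(t),\qquad I_x(t):=\{i\le d+1:\ p_i(t)=m(t)\}.
$$

**Theorem 3.1.** *Under the assumptions above, let $x,y\in\mathcal A$. Then $y$ maximizes the linear form $J'(x)$ over $\mathcal A$ if and only if, for every $i\le d+1$,*

$$
y_i(a)=0\ \text{ if } i\notin I_x(a),\qquad \dot y_i(t)=0\ \text{ for a.e. } t \text{ such that } i\notin I_x(t). \tag{3.2}
$$

*Moreover, $x=\overline x$ if and only if (3.2) holds with $y=x$.*

*Proof.* Integrating by parts, and using $\sum_{i\le d+1}y_i(t)=t$, we get

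$$
J'(x)\cdot y=-a\,m(a)-\int_a^b m-\sum_{i=1}^{d+1}\Big[(p_i(a)-m(a))\,y_i(a)+\int_a^b(p_i-m)\,\dot y_i\Big].
$$

The brackets are nonnegative, and they all vanish exactly when (3.2) holds. This does occur for some $y\in\mathcal A$: divide the initial value $a$ equally among the indices in $I_x(a)$, and the unit slope equally among those in $I_x(t)$. This proves the first claim. The second follows because, by concavity, $x$ solves (3.1) if and only if it maximizes $J'(x)$ over $\mathcal A$. □

## 4 Algorithm and convergence

Start from $x^0\in\mathcal A$. Given $x^k$, choose $y^k\in\mathcal A$ satisfying (3.2) with $x=x^k$, for instance by the equal division just described. Let $x^{k+1}$ maximize $J$ on the segment $[x^k,y^k]$. This is the method of Frank and Wolfe [11], and the usual estimate for that method applies.

**Theorem 4.1.** *Under the assumptions of section 3, $x^k$ converges uniformly to $\overline x$.*

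*Proof.* The errors $e_k:=J(\overline x)-J(x^k)\geq 0$ are nonincreasing. By Theorem 3.1 and concavity,

$$
J'(x^k)\cdot(y^k-x^k)\ge J'(x^k)\cdot(\overline x-x^k)\ge e_k.
$$

Since $\nabla_xF$ is uniformly continuous on $[a,b]\times[0,b]^d$, there is a function $\omega$, tending to $0$ at $0$, such that for all $x,y\in\mathcal A$ and $\rho\in(0,1]$,

$$
J(x+\rho(y-x))\ge J(x)+\rho\,J'(x)\cdot(y-x)-\rho\,\omega(\rho).
$$

Therefore $e_{k+1}\le(1-\rho)e_k+\rho\,\omega(\rho)$. This gives $\lim_ke_k\le\omega(\rho)$ for every $\rho$, so $e_k\to0$. Every cluster point of $(x^k)$ in the compact set $\mathcal A$ then solves (3.1), and so equals $\overline x$. □

*Remark 4.2.* In Theorems 3.1 and 4.1 of the cited version of [6], the set $I_x(t)$ is formed from the indices $1,\dots,d$ only. The resulting conditions remain necessary, but the index $d+1$ must be included for sufficiency and for convergence. To see this, take $d=1$, $[a,b]=[0,1]$ and $F(t,x)=-x^2$, so that $\overline x=0$. Without the index $d+1$, the conditions are vacuous and the algorithm started at $x^0(t)=t$ never moves.
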